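# Piecewise-constant congestion taxes from traffic counts alone in repeated routing games with varying demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated routing games in which the planner does not know the latency functions and never observes a travel time or a cost. When the demand is fixed, it is known that optimal taxes cannot in general be learned from flows. We show that a small recurring variation of the demand removes this obstacle on every network, provided that the drivers share a value of time, the demand vectors are known, and their affine hull contains the origin. The key is an identity that expresses the derivative of the social cost with respect to a tax through the counts on the taxed edge alone. It yields a piecewise-constant policy, announced in advance, in which each toll point uses only its own counts. Let $h$ be the relative amplitude of a demand pattern of fixed shape. For logit drivers who follow a discounted multiplicative update rule, with small constant step sizes and any window length, the long-run average excess social cost is $O(h^2)$ if all edges can be taxed up to their marginal cost. If only a subset can be taxed, the taxes are on average $O(h)$-stationary for the second-best problem. For Wardrop equilibria and latency slopes bounded away from zero, a centralized policy that may use rebates also attains $O(h^2)$. We prove that the order $h^2$ cannot be improved and that the affine hull condition cannot be dropped.

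*Keywords:* Routing games; Congestion pricing; Second-best tolls; Learning; Traffic counts

## 1. Introduction

### 1.1. Motivation

Marginal cost pricing asks the planner for a number that no sensor reports: the money value of the harm that one more vehicle does to all the others. Farokhi and Johansson (2015) showed that this charge may be computed from old flows, announced in advance and frozen for weeks, and that learning drivers still approach the social optimum. Their planner, however, knows the derivative of every latency function and taxes every edge. They left open the design of such a policy for a subset of the edges. The two difficulties compound, because the second-best tax on one road depends on the externalities on the untaxed roads (Verhoef, 2002).

What an operator reliably has is the number of vehicles passing each toll point. We ask whether good taxes can be computed from these counts.

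The answer comes from time-varying demand, which Farokhi and Johansson treat as a disturbance to be tracked. If all flows grow by one percent, the cost of every edge grows, to first order, by one percent of its marginal cost tax. A busy day is therefore a natural experiment in which a small Pigouvian tax is levied on the whole network, including the roads without a toll point. If the actual taxes are lowered by one percent on that day, the change in each road's share of the traffic compares the actual taxes with the ideal ones.

### 1.2. Previous studies

Trial-and-error pricing dispenses with the demand functions, under equilibrium behaviour (Yang et al., 2004) and under day-to-day dynamics (Ye et al., 2015). These schemes evaluate the derivatives of the latencies, as does the adaptive mechanism of Maheshwari et al. (2024). Sharon et al. (2017) use measured travel times instead.

With unknown latencies, counts suffice to enforce a prescribed flow or prescribed flow limits (Yang et al., 2010; Bhaskar et al., 2014). They do not reveal which flow to prescribe. Barman et al. (2015) give two games with a fixed demand that have the same equilibrium under every tax, but different optimal flows. The general algorithms for learning optimal taxes that we know of accordingly observe costs: the total latency in Barman et al. (2015) and Roth et al. (2016), and the edge costs in Cui et al. (2024). For general Stackelberg problems with $d$ decision variables, Maheshwari et al. (2023) evaluate the objective at random perturbations and reduce the squared gradient at the rate $\tilde O(d/\sqrt N)$ in $N$ rounds. Globally optimal taxes on a subset of the edges are NP-hard to compute even with known latencies (Hoefer et al., 2008).

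We borrow several tools. The sensitivity analysis of logit equilibria is standard (Davis, 1994). Reading a whole gradient from one perturbed equilibrium, by symmetry of the response, is the idea of equilibrium propagation (Scellier and Bengio, 2017). There the perturbation is computed from a known objective, whereas here the objective is unknown and the demand supplies the perturbation. The contraction in Appendix A follows Lu et al. (2018), the two-loop structure in Appendix C follows Roth et al. (2016), and our lower bounds extend the indistinguishability argument of Barman et al. (2015).

### 1.3. Contributions

For logit equilibria, we prove that the gradient of the social cost with respect to the taxes equals a single directional derivative of the counts (Theorem 1). We then give a local piecewise-constant policy that works whenever the origin lies in the affine hull of the demand vectors. Against drivers using discounted multiplicative weights, and with small constant step sizes, it is on average approximately stationary for the second-best problem on any subset of the edges. It is approximately socially optimal when all edges can be taxed sufficiently (Theorem 2).

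For two proportional demands, equilibrium play, and taxed edges with slopes bounded away from zero, the policy is an exact gradient method for the cost averaged over the intermediate demands. Its rate is $O(1/N)$ with no dimension factor (Theorem 3). For Wardrop equilibria with this slope condition on all edges, we reach near-optimality by a centralized policy that may use rebates (Theorem 4).

Finally, we show that the affine hull condition is necessary for a guarantee on all networks (Theorem 5), and that the order of our loss is optimal (Theorem 6). To our knowledge, these are the first guarantees of near-optimal taxes on arbitrary networks that use neither a latency model nor cost observations.

### 1.4. Organization

Section 2 introduces the routing game and proves the identity. Section 3 treats the repeated game, Section 4 gives an example, and Section 5 concludes. Three proofs are placed in the appendices.

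## 2. Routing game

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph, possibly with parallel edges, with $K$ source–destination pairs. Pair $k$ has a nonempty set $\mathcal P_k$ of simple paths and a demand $F_k>0$. We write $|F|=\sum_kF_k$ and assume that every edge lies on some path. The set $\mathcal F(F)$ consists of the path flows $f\ge0$ with $\sum_{p\in\mathcal P_k}f_p=F_k$ for all $k$. The edge flows, or *counts*, are $\phi=Af$, where the column $a_p$ of $A$ is the incidence vector of path $p$. Let
$$T=\operatorname{span}\{a_p-a_{p'}:\ p,p'\in\mathcal P_k,\ 1\le k\le K\},$$
and let $P$ be the orthogonal projection onto $T$. Norms are Euclidean unless marked otherwise.

**Assumption 1.** Each latency $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is twice continuously differentiable, convex and non-decreasing.

This assumption holds throughout. Latencies are measured in money, so the common value of time is part of the unknown $\ell_e$. The marginal cost tax is $\eta_e(\phi_e)=\phi_e\ell_e'(\phi_e)$.

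Fix $\theta\ge0$ and put $H(f)=\sum_k\sum_{p\in\mathcal P_k}f_p\ln(f_p/F_k)$ for $f\in\mathcal F(F)$. For taxes $\tau\in\mathbb R^{\mathcal E}$, define the potential and the social cost by
$$V(f;\tau)=\sum_e\int_0^{\phi_e}\ell_e(\xi)\,d\xi+\tau^\top\phi+\theta H(f),\qquad C(f)=\sum_e\phi_e\ell_e(\phi_e)+\theta H(f).$$

**Definition 1 (Equilibrium).** An equilibrium $f(\tau,F)$ is a minimizer of $V(\cdot\,;\tau)$ over $\mathcal F(F)$. We denote its counts by $\phi(\tau,F)$, its potential by $W(\tau,F)$ and its social cost by $J(\tau,F)$. The optimal social cost is $C^*(F)=\min_{\mathcal F(F)}C$.

For $\theta=0$, this is the Wardrop equilibrium (Beckmann et al., 1956) and $C$ is the total latency. For $\theta>0$, it is the unique logit equilibrium (Fisk, 1980), and $C$ includes the drivers' idiosyncratic route preferences (Maher et al., 2005). It then differs from the total latency by at most $\theta\sum_kF_k\ln|\mathcal P_k|$.

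**Theorem 1 (Count identity).** *Let $\theta>0$. Then $\phi(\tau,F)$ is twice continuously differentiable, $M=-\partial\phi/\partial\tau$ is symmetric positive semidefinite with range $T$, and*
$$\nabla_\tau J=M\big(\tau-\eta(\phi)\big)=\frac{\partial\phi}{\partial F}F-\frac{\partial\phi}{\partial\tau}\tau-\phi=\frac{d}{ds}\,\frac{\phi(\tau/s,\,sF)}{s}\bigg|_{s=1}.\tag{1}$$

**Proof.** For edge costs $t$, let $X(t,F)=\sum_kF_k\sum_{p\in\mathcal P_k}q_pa_p$, where $q$ is the probability distribution on each $\mathcal P_k$ with $q_p\propto\exp(-a_p^\top t/\theta)$. By the first-order conditions for the strictly convex $V$, the equilibrium counts are the unique solution of $\phi=X(\ell(\phi)+\tau,F)$.

We have $\partial X/\partial t=-Q$, where $Q=\theta^{-1}\sum_kF_k\operatorname{Cov}_k(a_p)$ and the covariances are taken under $q$. Since $q>0$, the matrix $Q$ is symmetric positive semidefinite with range $T$. Put $L=\operatorname{diag}(\ell_e'(\phi_e))$. The eigenvalues of $QL$ are those of $Q^{1/2}LQ^{1/2}$, so $I+QL$ is invertible. The implicit function theorem gives the smoothness of $\phi$ and
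$$M=(I+QL)^{-1}Q=Q^{1/2}\big(I+Q^{1/2}LQ^{1/2}\big)^{-1}Q^{1/2},\tag{2}$$
which has the stated properties. Because $X$ is linear in $F$ and $L\phi=\eta$,
$$\frac{\partial\phi}{\partial F}F=(I+QL)^{-1}\phi=\phi-ML\phi=\phi-M\eta.$$
This is the second equality in (1), and the third is the chain rule. For the first, write
$$J=W+\sum_e\Big(\phi_e\ell_e(\phi_e)-\int_0^{\phi_e}\ell_e\Big)-\tau^\top\phi.$$
Since $\nabla_\tau W=\phi$, we get $\nabla_\tau J=\phi-M\eta-\phi+M\tau$. □

Coordinate $e$ of $M(\tau-\eta)$ involves the externality on every edge. Coordinate $e$ of the last expression in (1) involves only the count on edge $e$.

## 3. Repeated routing game

Each iteration $n$, say a week, consists of $m$ days with demands $F^1,\dots,F^m$. Let $\bar F$ be their mean, and suppose that the amplitude
$$h=\max_{i,k}\,|F^i_k/\bar F_k-1|$$
is at most $1/2$. With $f^i[n]$ the flow on day $i$ of iteration $n$, the loss in that iteration is
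$$R[n]=\max_i\big(C(f^i[n])-C^*(F^i)\big).$$

**Assumption 2.** The origin lies in the affine hull of the demands. That is, some $b\in\mathbb R^m$ satisfies $\sum_ib_i=1$ and $\sum_ib_iF^i=0$. We put $B=\sum_i|b_i|$.

**Remark 1.** Assumption 2 holds if two distinct demands are proportional, and it holds for any $K+1$ affinely independent demands. Since $\sum_ib_i(F^i_k/\bar F_k-1)=-1$, we always have $Bh\ge1$. If the demands are shrunk to $\bar F+t(F^i-\bar F)$, the weights $1/m+(b_i-1/m)/t$ satisfy the assumption. Hence $B=O(1/h)$ for a pattern of fixed shape.

### 3.1. A local taxing policy

Fix caps $\bar\sigma_e\ge0$, with $\bar\sigma_e=0$ on the edges that cannot be taxed. Let $\mathcal S=\prod_e[0,\bar\sigma_e]$, and let $\Pi$ be the projection onto $\mathcal S$. Window $j$ consists of the $D$ iterations starting at $n_j=(j-1)D+1$. Throughout this window, the tax on day $i$ is $\lambda_i\sigma[j]$, where $\sigma[j]\in\mathcal S$ and
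$$\lambda_i=2-|F^i|/|\bar F|\in[1-h,1+h].$$

---

**Algorithm 1.** Count-based taxes with the discounted multiplicative update rule.

**Require:** step size $\epsilon>0$, gain $\gamma>0$, window length $D$.

1. Initialize $\sigma[1]=0$ and $w^i_p[1]=1$.
2. On day $i$ of iteration $n$ in window $j$, the drivers generate the flows
$$f^i_p[n]=F^i_k\,\frac{w^i_p[n]}{\sum_{p'\in\mathcal P_k}w^i_{p'}[n]}\quad(p\in\mathcal P_k),\qquad\phi^i[n]=Af^i[n].$$
3. The drivers update their weights:
$$w^i_p[n+1]=w^i_p[n]^{1-\epsilon\theta}\exp\Big(-\epsilon\sum_{e\in p}\big(\ell_e(\phi^i_e[n])+\lambda_i\sigma_e[j]\big)\Big).$$
4. After iteration $n_j$, each toll point announces its tax for the next window:
$$g_e[j]=\sum_ib_i\phi^i_e[n_j],\qquad\sigma[j+1]=\Pi\big(\sigma[j]+\gamma g[j]\big).$$

---

The number $g_e[j]$ is the count on edge $e$ extrapolated linearly to zero demand, and the tax rises when this intercept is positive. Since $\Pi$ acts coordinatewise, a toll point needs only its own counts and the numbers $b_i,\lambda_i$. It does not need to know the graph.

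For $\theta=0$, Step 3 is the multiplicative update rule used by Farokhi and Johansson (2015), applied separately to each day of the week. For $\theta>0$, old experience is discounted, as in Horowitz (1984).

In this subsection we assume
$$\theta>0,\qquad\epsilon\Big(\theta+\sum_e\eta_e\big(\tfrac32|\bar F|\big)\Big)\le1.\tag{3}$$
The letter $c$ denotes positive constants that may change from line to line. They depend only on the network, $m,\bar F,\theta,\epsilon,\bar\sigma$, and upper bounds for $\ell_e,\ell_e',\ell_e''$ on $[0,\frac32|\bar F|]$. They do not depend on $h,b,\gamma,D$ or the horizon.

All pairs $(\tau,F)$ that occur lie in the box $0\le\tau\le\frac32\bar\sigma$, $\frac12\bar F\le F\le\frac32\bar F$. Path costs are bounded there, so equilibrium path flows are at least $1/c$. By (2), it follows that $z^\top Mz\ge\|z\|^2/c$ for $z\in T$. Moreover, $(I+QL)^{-1}=I-ML$ is bounded. By implicit differentiation and (1), the first two derivatives of $f(\tau,F)$ and $\phi(\tau,F)$, and the Hessian of $J$ in $\tau$, are therefore bounded by $c$.

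Write $J(\sigma)=J(\sigma,\bar F)$. The second-best problem is to minimize $J$ over $\mathcal S$. Its stationary points are the zeros of
$$r(\sigma)=\|\sigma-\Pi(\sigma-\nabla J(\sigma))\|.$$
Let $\mathrm{KL}(f',f)=\sum_pf'_p\ln(f'_p/f_p)$, and define
$$\Delta_j=\sigma[j+1]-\sigma[j],\qquad d_j=\sum_i\mathrm{KL}\big(f(\lambda_i\sigma[j],F^i),\,f^i[n_j]\big).$$
The first lemma says that the drivers track the moving equilibrium.

**Lemma 1.** *In Algorithm 1, all path flows are at least $1/c$. For every $n$ in window $j$, every $i$ and every $N$,*
$$\|f^i[n]-f(\lambda_i\sigma[j],F^i)\|^2\le c\,d_j,\qquad\sum_{j\le N}d_j\le c\Big(1+\sum_{j\le N}\|\Delta_j\|^2\Big).$$

**Proof.** See Appendix A. □

The function $J$ need not be convex. The second lemma shows that approximate stationarity nevertheless implies approximate global optimality when all edges can be taxed.

**Lemma 2.** *Suppose that $\bar\sigma_e\ge\eta_e(|\bar F|)$ for all $e$. Then, in Algorithm 1, every $n$ in window $j$ satisfies $R[n]\le c\,(r(\sigma[j])^2+h^2+d_j)$.*

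**Proof.** See Appendix B. □

We can now state the main result.

**Theorem 2.** *Let Assumption 2 and (3) hold. There is $\gamma_0>0$, depending on the same data as $c$, such that Algorithm 1 has the following properties for all $\gamma\le\gamma_0/B$, all $D$ and all $N$.*

*(i) For any caps, and hence any subset of taxed edges,*
$$\frac1N\sum_{j=1}^Nr(\sigma[j])^2\le c\Big(B^2h^4+\frac{\gamma^{-1}+B^2}{N}\Big).$$

*(ii) If $\bar\sigma_e\ge\eta_e(|\bar F|)$ for all $e$, then*
$$\frac1{ND}\sum_{n=1}^{ND}R[n]\le c\Big(B^2h^4+\frac{\gamma^{-1}+B^2}{N}\Big).$$

*For a demand pattern of fixed shape, $B^2h^4=O(h^2)$.*

**Proof.** Assumption 2 gives
$$\sum_ib_i=1,\qquad\sum_ib_i(\lambda_i-1)=1,\qquad\sum_ib_i(F^i-\bar F)=-\bar F.$$
Expanding $\phi$ around $(\sigma,\bar F)$ and using Theorem 1, we obtain
$$\sum_ib_i\phi(\lambda_i\sigma,F^i)=\phi+\frac{\partial\phi}{\partial\tau}\sigma-\frac{\partial\phi}{\partial F}\bar F+\zeta=-\nabla J(\sigma)+\zeta,\qquad\|\zeta\|\le cBh^2.$$
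For the analysis, define $g[j]$ on all edges and put $\nu_j=g[j]+\nabla J(\sigma[j])$. Lemma 1 gives $\|\nu_j\|^2\le cB^2(h^4+d_j)$. With $S=\sum_{j\le N}\|\Delta_j\|^2$, it therefore gives
$$\sum_{j\le N}\|\nu_j\|^2\le cB^2(Nh^4+1+S).\tag{4}$$

The projection in Step 4 implies $g[j]^\top\Delta_j\ge\|\Delta_j\|^2/\gamma$. Also, $\nu_j^\top\Delta_j\le\gamma\|\nu_j\|^2+\|\Delta_j\|^2/(4\gamma)$. For small $\gamma_0$, we conclude that
$$J(\sigma[j+1])-J(\sigma[j])\le(\nu_j-g[j])^\top\Delta_j+c\|\Delta_j\|^2\le-\frac{\|\Delta_j\|^2}{2\gamma}+\gamma\|\nu_j\|^2.$$
Put $Z=\gamma^{-1}+B^2+NB^2h^4$. Summing over $j$, and using (4) and $|J|\le c$, we get
$$S/\gamma^2\le cZ+cB^2S\le cZ+c\gamma_0^2\,S/\gamma^2.$$
Choose $\gamma_0\le1$ so small that $c\gamma_0^2\le1/2$. Then $B^2S\le S/\gamma^2\le cZ$. By (4) and Lemma 1, both $\sum_{j\le N}\|\nu_j\|^2$ and $\sum_{j\le N}d_j$ are at most $cZ$.

For each $e$, the function $t\mapsto|\Pi(\sigma+tg)_e-\sigma_e|$ is concave on $[0,1]$ and vanishes at $0$. As $\gamma\le1$, this gives $\|\Pi(\sigma[j]+g[j])-\sigma[j]\|\le\|\Delta_j\|/\gamma$. Since $\Pi$ is non-expansive,
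$$r(\sigma[j])\le\|\Delta_j\|/\gamma+\|\nu_j\|.$$
Thus $\sum_{j\le N}r(\sigma[j])^2\le cZ$, which is (i). Part (ii) follows from Lemma 2 and $h^2\le B^2h^4$. □

**Remark 2.** Only coarse bounds on the latencies are needed to choose the caps and the gain. If each count vector is measured with an error of norm at most $\omega$, then $\|\nu_j\|$ grows by at most $B\omega$, and the same proof adds $cB^2\omega^2$ to both bounds. A smaller demand variation therefore requires more accurate counts.

### 3.2. Equilibrium play and Wardrop drivers

The constants above may deteriorate as $\theta\to0$. We now admit $\theta=0$. In exchange, we assume that the drivers settle to an equilibrium in each window before the counts are taken, as in the query model of Barman et al. (2015).

Suppose that $\ell_e'\ge\mu>0$ on the taxed edges. Then $V(\cdot\,;\tau)$ is strongly convex in their counts, so
$$V(f;\tau)\ge W(\tau,F)+\frac\mu2\sum_{e\text{ taxed}}\big((Af)_e-\phi_e(\tau,F)\big)^2.$$
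Consequently, for every $\xi$ supported on the taxed edges,
$$-\frac{\|\xi\|^2}{2\mu}\le W(\tau+\xi,F)-W(\tau,F)-\xi^\top\phi(\tau,F)\le0.\tag{5}$$
The lower bound follows by adding $\xi^\top Af$ to the previous inequality and minimizing. The upper bound follows by evaluating $V(\cdot\,;\tau+\xi)$ at $f(\tau,F)$. In the taxed coordinates, the concave function $W$ is thus continuously differentiable, with gradient $\phi$.

Consider first two proportional demands $s_\pm\bar F$, where $s_\pm=1\pm h$. Then $\lambda_\pm=s_\mp$, and the intercept in Step 4 is
$$g(\sigma)=\frac{s_+\,\phi(s_+\sigma,s_-\bar F)-s_-\,\phi(s_-\sigma,s_+\bar F)}{2h}.\tag{6}$$
The planner needs to know $h$, but not $\bar F$. Define
$$\Phi(\sigma)=\frac1{2h}\int_{s_-}^{s_+}\frac{J(s_-s_+\sigma/s,\ s\bar F)}{s}\,ds.$$
This is the social cost, normalized by the demand level, averaged over the levels between the quiet day and the busy day. The tax in the integrand interpolates between the taxes on those two days.

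**Theorem 3.** *Let $\theta\ge0$, let the demands be $s_\pm\bar F$ with $h>0$, and let $\ell_e'\ge\mu>0$ on the taxed edges. Then $g=-\nabla\Phi$ exactly in the taxed coordinates. If Step 4 uses the equilibrium counts (6) and $\gamma\le2h\mu/s_+^2$, then $\Phi(\sigma[j])$ is non-increasing, every limit point of $\sigma[j]$ is stationary for $\Phi$ on $\mathcal S$, and*
$$\frac1N\sum_{j=1}^N\bigg\|\frac{\sigma[j]-\Pi(\sigma[j]-\gamma\nabla\Phi(\sigma[j]))}{\gamma}\bigg\|^2\le\frac{2\,(\Phi(0)-\min_{\mathcal S}\Phi)}{\gamma N}.$$

**Proof.** Writing $f=su$, we have
$$v(s):=W(s_-s_+\sigma/s,\ s\bar F)=\min_{u\in\mathcal F(\bar F)}\big[V(su;0)+s_-s_+\sigma^\top Au\big].$$
Since $H(su)=sH(u)$, the derivative of the bracket with respect to $s$ is $C(su)/s$. This is uniformly bounded, so $v$ is Lipschitz. Let $v$ be differentiable at $s$, and let $u$ be a minimizer there. The bracket minus $v$ is nonnegative and vanishes at $s$, so $v'(s)=C(su)/s$. Integration gives
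$$2h\,\Phi(\sigma)=W(s_-\sigma,s_+\bar F)-W(s_+\sigma,s_-\bar F).$$
By (5), $\nabla\Phi=-g$ and
$$\Phi(\sigma[j+1])-\Phi(\sigma[j])\le-g(\sigma[j])^\top\Delta_j+\frac{s_+^2}{4h\mu}\|\Delta_j\|^2\le-\frac{\|\Delta_j\|^2}{2\gamma}.$$
Summing gives the bound and shows that $\Delta_j\to0$. Limit points are stationary by continuity of $\nabla\Phi$. □

**Remark 3.** We also obtain $\Phi(\sigma)-\Phi(0)=-\int_0^1\sigma^\top g(t\sigma)\,dt$. The counts at the toll points thus determine the network-wide benefit of every tax vector, as measured by $\Phi$.

For $\theta=0$, a stationary point need not be optimal, since an unused path leaves no trace in the counts. A planner who probes all paths can overcome this.

**Theorem 4.** *Let $\theta=0$ and let Assumption 2 hold. Suppose that $\ell_e'\ge\mu>0$ and $(x\ell_e(x))''\le\Lambda$ on $[0,\frac32|\bar F|]$ for all $e$. Suppose that the planner knows the network, the demands, $\mu$ and $\Lambda$, observes the equilibrium counts, and may set taxes of either sign on all edges, separately for each of the $m$ days. Then, within $c\,h^{-4}\ln(1/h)$ windows, the planner can find taxes whose equilibria have loss at most $cB^2h^4$. Here $c$ depends only on the network, $\bar F,\mu,\Lambda$ and upper bounds for $\ell_e,\ell_e',\ell_e''$.*

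**Proof.** See Appendix C. □

Rebates are unnecessary on an acyclic graph. Number the nodes in topological order and add a large multiple of $v-u$ to the tax on each edge $(u,v)$. This changes the costs of all paths of a pair by the same amount.

### 3.3. Limits of count-based taxing

Call a policy *count-based* if it sets the taxes as a function of the network, $\theta$, the demands and all past path flows. It may use taxes of either sign and change them daily. Let $\theta\ge0$, and let the drivers either play an equilibrium or follow Steps 2–3 of Algorithm 1 under the policy's taxes.

Call two latency profiles $\ell^+$ and $\ell^-$ *twins* if, for every $i$ and every $f\in\mathcal F(F^i)$, they give the same cost differences between paths of the same pair. Twins have the same equilibria, which are unique in the examples below. They also give the same updates of the weight ratios. By induction, a count-based policy produces identical flows in the two games. Denote its losses by $R^+[n]$ and $R^-[n]$. If $R^+[n]+R^-[n]\ge a$ for all $n$, then over any horizon the average loss is at least $a/2$ in one of the games. For randomized policies, the same holds in expectation.

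Assumption 2 fails exactly when some $w\in\mathbb R^K$ satisfies $w^\top F^i=1$ for all $i$.

**Theorem 5.** *Let $F^\circ>0$ and $w^\top F^\circ=1$. There are a network, two affine latency profiles with positive slopes, a neighbourhood $\mathcal N$ of $F^\circ$ and a constant $a>0$ with the following property. If $w^\top F^i=1$ for all $i$ and some $F^i$ lies in $\mathcal N$, then every count-based policy has $R^+[n]+R^-[n]\ge a$ for all $n$.*

Taking $F^\circ=F^1$ covers every pattern that violates Assumption 2. Taking $F^\circ=\bar F$ shows that the loss stays bounded away from zero when such a pattern is shrunk, in contrast with Theorems 2 and 4.

**Proof.** Take the edges $e_k=(v_k,v_{k+1})$ for $1\le k\le K$, and $e_0=(v_1,v_{K+1})$. Pair 1 travels from $v_1$ to $v_{K+1}$, and pair $k\ge2$ travels from $v_k$ to $v_{k+1}$. A feasible flow is determined by the flow $x$ of pair 1 on the path $e_1\cdots e_K$. The counts on $e_0$, $e_1$ and $e_k$ for $k\ge2$ are $F_1-x$, $x$ and $x+F_k$.

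Let $\ell_k(y)=1+y$ for $k\ge1$ and $\ell_0(y)=\alpha+y$, where
$$\alpha=K+(K-1)F_1^\circ+2\sum_{k\ge2}F_k^\circ.$$
With this choice, $dC/dx=0$ at $x=F^\circ_1/2$ when the demand is $F^\circ$. Define $\ell_k^\pm=\ell_k\pm t\psi_k$, where
$$\psi_0(y)=-w_1y,\qquad\psi_1(y)=\Big(w_1-\sum_{k\ge2}w_k\Big)y-1,\qquad\psi_k(y)=w_ky\quad(k\ge2).$$
For small $t>0$, all slopes and intercepts are positive. The perturbation changes the cost difference between the two paths of pair 1 by
$$\pm t\Big(\psi_1(x)+\sum_{k\ge2}\psi_k(x+F_k)-\psi_0(F_1-x)\Big)=\pm t\,(w^\top F-1)=0.$$
Hence the profiles are twins.

In the marginal social cost the linear terms are doubled, so $dC/dx$ changes by $\pm t(2w^\top F-1)=\pm t$. At the demand $F^\circ$, the strictly convex costs $C^+$ and $C^-$ therefore have their minimizers on opposite sides of $F_1^\circ/2$. Thus
$$\min(C^++C^-)-\min C^+-\min C^-$$
is positive at $F^\circ$. It is continuous in $F$, so it is at least some $a>0$ on a neighbourhood $\mathcal N$. Its value at any $F^i$ is a lower bound for $R^+[n]+R^-[n]$. □

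**Theorem 6.** *Consider two parallel edges and the demands $1\pm h$, where $0<h\le1/2$. There are two latency profiles satisfying Assumption 1, with slopes at least $1/2$ and with $\ell_e,\ell_e',\ell_e''$ bounded on $[0,\frac32]$ uniformly in $h$, for which every count-based policy has*
$$R^+[n]+R^-[n]\ge\frac{h^2}{100(10+16\theta)}\quad\text{for all }n.$$

Here $B=1/h$, and the constants in Theorems 2(ii) and 4 are uniform over these profiles. The optimal order of the long-run loss is therefore exactly $h^2$.

**Proof.** Put $s=1-h$, $x_0=s/2$ and $\psi(x)=\frac{h^2}{10}\sin(\pi(x-x_0)/h)$. Let
$$\ell_1^\pm(y)=1+y+y^2\pm\psi(y),\qquad\ell_2^\pm(y)=1+y+y^2\pm\psi(s-y).$$
The regularity claims follow from $|\psi|\le1/40$, $|\psi'|\le1/2$ and $|\psi''|\le1$. Since $\psi$ has period $2h$, we have $\psi(s-(F-x))=\psi(x)$ for both $F=s$ and $F=s+2h$. Hence the profiles are twins.

On the quiet day, with flow $x$ on edge 1, we have $C^\pm(x)=C(x)\pm s\psi(x)$, where $C$ is the unperturbed cost. By symmetry, $C$ is minimized at $x_0$. For $|x-x_0|\le1/8$,
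$$C''(x)=4+6s+\theta\Big(\frac1x+\frac1{s-x}\Big)\le\kappa:=10+16\theta.$$
Take $y=h/(10\kappa)$. Using $s\ge1/2$ and $\sin(\pi y/h)\ge2y/h$, we get
$$\begin{aligned}R^+[n]+R^-[n]&\ge2C(x_0)-C^+(x_0-y)-C^-(x_0+y)\\&\ge2s\,\psi(x_0+y)-\kappa y^2\ \ge\ \frac{hy}5-\kappa y^2=\frac{h^2}{100\kappa}.\qquad\square\end{aligned}$$

## 4. Nonlinear Pigou's example

Consider the example of Farokhi and Johansson (2015) with the mean demand normalized to one. There are two parallel edges with $\ell_1=1$ and $\ell_2(\phi)=\phi^\delta$, and $\theta=0$. Let the demands be $s_\pm$, and let only edge 2 be taxed and counted.

When both edges are used, a tax $\tau$ produces the count $(1-\tau)^{1/\delta}$. The intercept (6) then vanishes at
$$\sigma=\frac{s_+^{\delta}-s_-^{\delta}}{s_+^{\delta+1}-s_-^{\delta+1}}=\frac{\delta}{\delta+1}+O(h^2).$$
The limit $\delta/(\delta+1)$ is the Pigouvian tax, although the rule makes no use of $\delta$.

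For $\delta=10$ and $h=0.02$, this rest point is $0.9080$ and the Pigouvian tax is $0.9091$. Without taxes, the excess social cost is about $0.54$ on the quiet day and $0.72$ on the busy day. At the rest point it is about $0.0016$ on both.

## 5. Conclusions

Recurring demand variation can replace a latency model and cost measurements in congestion pricing. When the origin lies in the affine hull of the demands, counts suffice for a loss of order $h^2$ under the behavioural assumptions of Theorems 2(ii) and 4, and this order is optimal. When it does not, some network forces a loss that does not vanish with $h$. On a subset of the edges, the local rule yields approximately stationary second-best taxes from the counts at the toll points alone.

For a subset of the edges we prove stationarity, not global optimality. Our guarantee for learning drivers requires $\theta>0$, and our global Wardrop guarantee may require rebates on graphs with cycles. Future research can address these restrictions, as well as drivers with different, unobserved values of time.

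## Appendix A. Proof of Lemma 1

Since $\epsilon\theta\le1$, the number $-\theta\ln w_p^i[n+1]$ is a convex combination of $-\theta\ln w^i_p[n]$ and the current taxed cost of path $p$. It therefore stays in $[0,c]$, and all path flows are at least $1/c$.

Fix a day $i$ and a window $j$. Write $V=V(\cdot\,;\lambda_i\sigma[j])$, and let $f^*$ be its minimizer on $\mathcal F(F^i)$. Put $\beta=\sum_e\eta_e(\frac32|\bar F|)$. The Bregman divergence of $H$ on $\mathcal F(F^i)$ is $\mathrm{KL}$. That of the integral term of $V$ lies between $0$ and $\frac12\sum_e\ell_e'(|F^i|)\,\|f'-f\|_1^2$. Pinsker's inequality, $\|f'-f\|_1^2\le2|F^i|\,\mathrm{KL}(f',f)$, now gives
$$\theta\,\mathrm{KL}(f',f)\le V(f')-V(f)-\nabla V(f)^\top(f'-f)\le(\theta+\beta)\,\mathrm{KL}(f',f).\tag{A.1}$$

Let $f=f^i[n]$ and $f^+=f^i[n+1]$, with $n$ in window $j$. Step 3 says that $\ln f^+-\ln f+\epsilon\nabla V(f)$ is constant on each $\mathcal P_k$. Hence
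$$\epsilon\nabla V(f)^\top(f^+-f^*)=\mathrm{KL}(f^*,f)-\mathrm{KL}(f^*,f^+)-\mathrm{KL}(f^+,f).$$
Apply the upper bound in (A.1) to $f^+$ and the lower bound to $f^*$. Since $\epsilon(\theta+\beta)\le1$,
$$0\le\epsilon\big(V(f^+)-V(f^*)\big)\le(1-\epsilon\theta)\,\mathrm{KL}(f^*,f)-\mathrm{KL}(f^*,f^+).\tag{A.2}$$
Thus $\mathrm{KL}(f^*,f^i[n])\le d_j$ throughout the window, and Pinsker's inequality gives the first estimate.

Now let $f^{**}$ be the equilibrium for window $j+1$, and let $f=f^i[n_{j+1}]$. Then $\|f^{**}-f^*\|\le c\|\Delta_j\|$ and
$$\mathrm{KL}(f^{**},f)=\mathrm{KL}(f^*,f)+\mathrm{KL}(f^{**},f^*)+(\ln f^*-\ln f)^\top(f^{**}-f^*).$$
All flows are at least $1/c$. So the second term is at most $c\|\Delta_j\|^2$, and by (A.2) and Pinsker's inequality the third is at most $c\sqrt{d_j}\,\|\Delta_j\|$. Summing over $i$ and applying (A.2) to the first term,
$$d_{j+1}\le(1-\epsilon\theta)d_j+c\sqrt{d_j}\,\|\Delta_j\|+c\|\Delta_j\|^2\le(1-\epsilon\theta/2)\,d_j+c\|\Delta_j\|^2.$$
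Summing over $j$ and using $d_1\le c$ gives the second estimate. □

## Appendix B. Proof of Lemma 2

Put $\sigma=\sigma[j]$, $\eta=\eta(\phi(\sigma,\bar F))$ and $z=P(\eta-\sigma)$. By Theorem 1, $-\nabla J(\sigma)=Mz$. We first show that
$$\|z\|\le c\,r(\sigma).\tag{B.1}$$

Each $\eta_e(\cdot)$ is non-decreasing and $\phi_e\le|\bar F|$, so $\eta\in\mathcal S$. The linear system $y\in\mathcal S$, $Py=P\eta$ is therefore feasible, and $\sigma$ violates it by $\|z\|$. Hoffman's (1952) theorem states that the distance from a point to the solution set of a feasible linear system is at most a constant times its violation, where the constant depends only on the coefficient matrix. So some $y\in\mathcal S$ has $P(y-\sigma)=z$ and $\|y-\sigma\|\le c\|z\|$.

Let $u=\Pi(\sigma+Mz)-\sigma$, so that $\|u\|=r(\sigma)$. The projection inequality reads $(Mz-u)^\top(y-\sigma-u)\le0$. Because $Mz\in T$,
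$$\|z\|^2/c\le z^\top Mz=(Mz)^\top(y-\sigma)\le(Mz)^\top u+u^\top(y-\sigma)\le c\|z\|\,r(\sigma).$$
This proves (B.1).

Fix $i$, and put $f^*=f(\lambda_i\sigma,F^i)$ and $z^i=P(\eta(Af^*)-\lambda_i\sigma)$. Lipschitz continuity in $(\tau,F)$ gives $\|z^i\|\le\|z\|+ch$. Let $P_0$ be the orthogonal projection onto the tangent space of $\mathcal F(F^i)$, which $A$ maps onto $T$. We have
$$\nabla C(f^*)=\nabla V(f^*;\lambda_i\sigma)+A^\top(\eta(Af^*)-\lambda_i\sigma),\qquad P_0\nabla V(f^*;\lambda_i\sigma)=0.$$
Hence $P_0\nabla C(f^*)=P_0A^\top z^i$.

On $\mathcal F(F^i)$, the total latency is convex and the Hessian of $\theta H$ is at least $(\theta/|F^i|)I$. So $C$ is strongly convex. Its gradient is also Lipschitz on flows with entries at least $1/c$. For $f=f^i[n]$, it follows that
$$C(f)-C^*(F^i)\le\frac{|F^i|}{2\theta}\|P_0\nabla C(f)\|^2\le c\big(\|z^i\|^2+\|f-f^*\|^2\big).$$
Lemma 1 and (B.1) complete the proof. □

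## Appendix C. Proof of Theorem 4

Regard $C$ as a function of the counts. It is $2\mu$-strongly convex, and its gradient $\ell+\eta$ is $\Lambda$-Lipschitz.

Let $\mathcal Q$ be the set of route shares $q$, a probability distribution on each $\mathcal P_k$, with $q_p\ge h^2/|\mathcal P_k|$. Put $x(q,F)=\sum_kF_k\sum_{p\in\mathcal P_k}q_pa_p$ and $U=x(\mathcal Q,\bar F)$. Each path then carries at least $h^2\bar F_k/(2|\mathcal P_k|)$ on every day. Hence there is $\rho>0$, computable from the network and $\bar F$, such that every point of $x(q,F^i)+T$ within $\rho h^2$ of $x(q,F^i)$ lies in the relative interior of $A\mathcal F(F^i)$.

*Enforcing given shares.* Given $q\in\mathcal Q$, put $x=x(q,\bar F)$ and $y^i=x(q,F^i)$. For day $i$, start from $\tau=0$ and update once per window by
$$\tau\leftarrow\tau+\mu\big(\phi(\tau,F^i)-y^i\big).$$
By (5), each update increases $W(\tau,F^i)-\tau^\top y^i$ by at least $\frac\mu2\|\phi-y^i\|^2$. This quantity is initially nonnegative and never exceeds $\sum_e\int_0^{y_e^i}\ell_e\le c$. Within $ch^{-4}$ windows, the planner thus finds taxes $\tau^i$ whose counts $\phi^i$ satisfy $\|\phi^i-y^i\|\le\rho h^2$.

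These counts are relatively interior, so the equilibrium condition gives $P(\ell(\phi^i)+\tau^i)=0$. Consequently,
$$\|P(\tau^i+\ell(y^i))\|\le ch^2.$$

*Estimating the marginal costs.* Put $G=\sum_i(b_i-2/m)\tau^i$. Since $x(q,F)$ is linear in $F$,
$$\sum_i(b_i-2/m)=-1,\qquad\sum_i(b_i-2/m)(y^i-x)=-x.$$
Expand $\ell(y^i)$ around $x$, using $\|y^i-x\|\le ch$. This shows that $\nu=P(G-\nabla C(x))$ satisfies $\|\nu\|\le cBh^2$.

*Improving the shares.* Let $x^+$ minimize $G^\top(y-x)+\Lambda\|y-x\|^2$ over $y\in U$. The planner repeats the procedure with any $q^+\in\mathcal Q$ such that $x(q^+,\bar F)=x^+$. Differences of points of $U$ lie in $T$. By smoothness, Young's inequality, the choice of $x^+$ and convexity, every $y\in U$ satisfies
$$\begin{aligned}C(x^+)&\le C(x)+G^\top(x^+-x)+\Lambda\|x^+-x\|^2+\frac{\|\nu\|^2}{2\Lambda}\\&\le C(y)+2\Lambda\|y-x\|^2+\frac{\|\nu\|^2}{\Lambda}.\end{aligned}$$
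Let $\hat x$ minimize $C$ on $U$, so that $\mu\|x-\hat x\|^2\le C(x)-C(\hat x)$. Taking $y=x+\frac{\mu}{4\Lambda}(\hat x-x)$ yields
$$C(x^+)-C(\hat x)\le\Big(1-\frac{\mu}{8\Lambda}\Big)\big(C(x)-C(\hat x)\big)+cB^2h^4.$$
Mixing optimal shares with uniform shares, with weight $h^2$ on the latter, shows that $C(\hat x)\le C^*(\bar F)+ch^2$. After $\lceil(16\Lambda/\mu)\ln(1/h)\rceil$ rounds, we therefore have
$$E:=C(x)-C^*(\bar F)\le cB^2h^4.$$
The planner enforces the final shares $q$ as above and keeps the resulting taxes $\tau^i$.

*The loss on each day.* Let $x^*$ be the optimal counts for $\bar F$. For $p\in\mathcal P_k$, put
$$\xi_p=a_p^\top\nabla C(x^*)-\min_{p'\in\mathcal P_k}a_{p'}^\top\nabla C(x^*)\ge0.$$
An optimal flow uses only paths with $\xi_p=0$. Hence
$$\sum_k\bar F_k\sum_{p\in\mathcal P_k}q_p\xi_p=\nabla C(x^*)^\top(x-x^*)\le E,\qquad\mu\|x-x^*\|^2\le E.$$
Bound $C(y^i)$ from above by smoothness at $x^*$, and bound $C^*(F^i)$ from below by convexity at $x^*$. This gives
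$$C(y^i)-C^*(F^i)\le\sum_kF_k^i\sum_{p\in\mathcal P_k}q_p\xi_p+\frac\Lambda2\|y^i-x^*\|^2\le c\,(E+h^2).$$
Finally, $C(\phi^i)\le C(y^i)+ch^2$ and $h^2\le B^2h^4$, which proves the theorem. □
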